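# Harmonic Shards: Tight Speedup Bounds for Sharded Constant-Product Market Makers with Lagging Arbitrage

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharding lets an *automated market maker* (AMM) execute trades in parallel, provided that traders choose to spread over the shards. SAMM, due to Chen, Vaisman and Eyal, achieves this with equal shards and a special fee. Its speedup is $\Theta(N)$, where $N$ is the fee cap times the total liquidity, divided by the maximal trade size. The analysis assumes that arbitrage repairs each shard before any trader sees it.

We determine what is achievable when traders may see one trade whose arbitrage is still pending. We keep the rest of the trading model: independent constant-product shards, capped fees that depend on a shard's own reserves, and traders who buy a fixed amount at the lowest quoted cost. Speedup is the inverse load of the busiest shard, in the worst case over states and over external prices in a fixed range.

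Suppose trade sizes have a density that is bounded below near zero. Then SAMM's speedup falls to $1$, the best speedup with equal shards is $\Theta(\sqrt N)$, and the best speedup overall is $\Theta(N/\log N)$. The optimal liquidity is *harmonic*: whatever the fees, speedup $T$ requires the $k$-th largest shard to contribute $\Omega(T/k)$ to $N$. A matching construction uses $(1+o(1))T$ shards, makes splitting strictly unprofitable, and tolerates a pending arbitrage in every shard at once.

## 1 Introduction

Every trade in an AMM reads and changes the same reserves, so one pool runs on one thread. Chen, Vaisman and Eyal [1] address this bottleneck with SAMM, which divides the pool into independent shards. Its fee discourages splitting and steers liquidity providers toward equal shards. Traders are then indifferent among the shards and choose one at random.

This indifference depends on an idealization: arbitrage restores a shard to the external price before the next trader looks at it. But arbitrage is a transaction too. Moreover, trades that run in parallel cannot see each other's effects, so they are routed from a common state. If that state contains one unrepaired trade, every SAMM trader may prefer the same shard.

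We ask how much of SAMM's speedup *any* fee design can retain in such states. Our model (§3) allows any number of shards, any division of liquidity, and a different, possibly discontinuous, fee function in each shard. The resource is the *depth* $N=rR/b$, where $r$ is the fee cap, $R$ the total liquidity, and $b$ the maximal trade size. For trade sizes with a density bounded below near zero, the answer is as follows.

| Design | Arbitrage | Speedup |
|---|---|---|
| SAMM [1] | immediate | $\Theta(N)$ |
| SAMM | lagging | $1$ |
| Best fees, equal shards | lagging | $\Theta(\sqrt N)$ |
| Best fees, best division of liquidity | lagging | $\Theta(N/\log N)$ |

Thus all but a logarithmic factor can be recovered, but only by abandoning balanced shards.

The reason is informational. A shard learns the external price only from its own reserves. One trade distorts this reading by an amount inversely proportional to the shard's liquidity. As the external price moves, the shards must update their quotes without leaving any shard cheapest for too many traders. This needs a few very accurate shards, more moderately accurate ones, and so on at every scale.

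Our construction, *Relay* (§4), divides trade sizes into windows and raises prices one window at a time. Large shards serve the windows that are about to be repriced, and small shards serve the rest. The lower bound (§5) shows that the same hierarchy of sizes is necessary, even if traders split their trades and break ties as the designer wishes. Together, the bounds determine the optimal speedup up to a constant factor (§6).

This paper thus contributes (1) a lower bound on the liquidity of each shard under arbitrary capped fees, (2) a matching non-splitting design, (3) a formula for the optimal speedup of a given division of liquidity, and (4) a nearly quadratic separation between equal and unequal shards.

## 2 Related Work

The closest work is SAMM [1], from which we take the shards, the generic fee function, the traders' objective, and the goal of preventing splits. Its authors show that fixed-rate fees cause splitting, and they derive necessary conditions within a monomial family of fees. We know of no earlier lower bound on the division of liquidity under arbitrary fees.

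Routing across several AMMs has been studied as an optimization problem [2] and as a composition operation [3]. Aanes et al. [4] provide price guarantees for pools on different blockchain shards. Wadhwa et al. [5] study gas fees under parallel execution. Xi and Moallemi [6] find that real routes are closer to optimal for earlier states than for the state at execution, which supports modeling traders as routing from a snapshot.

Herding under stale information is well known in load balancing [7]. Assigning size intervals to servers is due to Harchol-Balter, Crovella and Murta [8]; there a dispatcher makes the assignment, whereas our traders must want it. Feldman, Fiat and Roytman [9] balance selfish jobs with posted prices, which are set centrally. Our measure of load follows that of quorum systems [10]. The random ordering in Lemma 14 is in the spirit of Lubell's proof of Sperner's theorem [11] and Erdős's Littlewood–Offord bound [12].

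## 3 Model

**Automated Market Makers.** There are $n$ independent constant-product shards with liquidities $R_1\ge\dots\ge R_n>0$. At *reported price* $p$, shard $i$ holds $R_i/\sqrt p$ of token A and $R_i\sqrt p$ of token B. Buying $y\in[0,b]$ of token A costs

$$G_i(p,y)=\mathit{net}_i(p,y)+\mathit{tf}_i(p,y),\qquad \mathit{net}_i(p,y)=\frac{py}{1-y\sqrt p/R_i}.$$

The cost is infinite if $y\ge R_i/\sqrt p$. Fees are paid out to liquidity providers. The fee $\mathit{tf}_i$ is any function that is lower semicontinuous in $y$ and satisfies

$$0\le \mathit{tf}_i(p,y)\le rpy,$$

where $0<r\le 1/20$. Semicontinuity ensures that cheapest routes exist. A *design* is a choice of liquidities and fees. The *depth* of shard $i$ is $N_i=rR_i/b$, and $N=\sum_iN_i$.

**Participants.** As in [1], we analyze traders who buy token A. A trader needs an amount $x$ drawn from a distribution $D$ on $(0,b]$, which the designer knows. A *route* for $x$ is a vector $(y_i)$ of nonnegative *pieces* with sum $x$. It *uses* shard $i$ if $y_i>0$ and *avoids* it otherwise. In *state* $(p_1,\dots,p_n)$, the trader chooses a route minimizing $\sum_iG_i(p_i,y_i)$.

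We call $D$ *$\kappa$-regular*, for $\kappa>0$, if it has no atoms and there is an $a\in(0,b]$ such that $D(E)\ge\kappa|E|/a$ for all measurable $E\subseteq(0,a]$. Here $|E|$ is Lebesgue measure. The uniform distribution is $1$-regular, and every nonincreasing density is $\kappa$-regular for some $\kappa$.

**External Market and Arbitrageurs.** The external price $P$ may be anywhere in $[1,2]$. Shard $i$ is *settled* if $p_i=P$. It is *displaced* if $p_i\ne P$ but its reserve is off by at most one trade:

$$\left|R_i/\sqrt{p_i}-R_i/\sqrt P\right|\le b.$$

A state is *lagged* if, for some $P\in[1,2]$, every shard is settled or displaced. It is *singly lagged* if, in addition, at most one shard is displaced. A singly lagged state occurs between an unsplit trade and its arbitrage. It also occurs when the external price moves slightly and one arbitrage transaction is late.

**Our Goal.** A *routing* in a state measurably assigns to each size a cheapest route, possibly at random. The *load* of a shard is the probability that a random trader uses it.

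**Definition 1.** A design has *speedup $T$ under lag* if every lagged state has a routing with all loads at most $1/T$. *Speedup $T$ under single lag* requires this only of singly lagged states.

A shard with load $\ell$ must sequentially execute about $m\ell$ out of $m$ trades routed from one state, which explains the name. Loads sum to at least one, so $T\le n$.

If traders see only settled shards, SAMM achieves speedup $n$ [1, §§4.4, 5.3]. Its parameter conditions allow $n=\lfloor N/3\rfloor$ and require $n\le N$ (Appendix A). A single lag removes this gain.

**Proposition 2.** *Suppose SAMM has equal, settled shards and meets its parameter conditions. After a sale of any amount in $(0,b]$ of token A to one shard, every cheapest route uses that shard.*

*Proof Sketch.* The sale makes that shard strictly cheaper for every piece. The proof is in Appendix A.

**Assumptions.** Following the trader's problem in [1], traders need exact amounts, make at most one purchase per shard, pay no gas, and take quotes as given. In particular, they do not anticipate other pending trades. Shards have no oracle, shared state, or memory beyond their reserves. All our results concern this model.

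## 4 Relay: Sharding with Harmonic Liquidity

We describe how Relay's shards choose what to offer (§4.1) and show that their choices fit together without communication (§4.2). We then define the fee (§4.3) and select parameters (§4.4). Throughout this section, $D$ has no atoms.

### 4.1 Relay Structure

Fix integers $T\ge1$ and $J\ge0$ with $2^J\le T$. Choose $0=q_0<\dots<q_T=b$ so that each *window* $W_w=[q_w,q_{w+1}]$ has probability $1/T$.

A *ticket* is an integer $t=LT+w$ with $0\le w<T$. It represents an offer to serve window $W_w$ at price *level* $L$. We convert prices to the scale of tickets by

$$z(p)=\frac T\varepsilon\ln p,\qquad\text{where }\varepsilon=\frac{\ln(1+r)}8\ge\frac r9 .$$

The shards form *layers* $0,\dots,J$. Layer $j$ has modulus $M_j=2^{j+1}$ if $j<J$, and $M_J=T$. Each shard in layer $j$ is assigned a residue modulo $M_j$, and each residue is assigned to at least one shard. We require

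$$N_i\ge 54\,T/2^j\quad\text{for every shard $i$ in layer $j$}.\tag{1}$$

At reported price $p$, a shard in layer $j$ *posts* the least ticket in its residue class that is at least $z(p)+2^{j-1}$.

### 4.2 Desired Property

If the posted tickets had a gap, traders in the skipped window could profit by splitting their trades across cheaper windows. The layers prevent such gaps.

**Lemma 3.** *In a lagged state, let $t^*$ be the least posted ticket. Then all of $t^*,t^*+1,\dots,t^*+T-1$ are posted.*

*Proof Sketch.* By (1), layer $j$ reads $z(P)$ with error at most $2^{j-1}$. It therefore posts every ticket in $[z(P)+2^j,z(P)+M_j)$ and none below $z(P)$. These intervals are adjacent. The proof is in Appendix B.

### 4.3 Trading Fee Design

If shard $i$ posts $LT+w$, let $\lambda_i(y)=L$ for $y\in W_w$ and $\lambda_i(y)=L+2$ otherwise. Its target cost and its fee are

$$g_i(p,y)=y\,e^{\varepsilon(\lambda_i(y)+4-y/b)},\qquad \mathit{tf}_i(p,y)=\max\{0,\;g_i(p,y)-\mathit{net}_i(p,y)\}.$$

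**Theorem 4.** *Let $D$ have no atoms and assume (1). Relay's fees respect the cap $r$, and in every lagged state:*

1. *each fee $\mathit{tf}_i(p_i,y)$ is at least $rp_iy/9$;*
2. *every cheapest route uses exactly one shard; and*
3. *every routing has all loads at most $1/T$.*

*Proof Sketch.* By Lemma 3, the best available level is nonincreasing in the trade size. The best unit price is therefore strictly decreasing, so splitting loses money. A shard can be cheapest only within its window. The proof is in Appendix B.

The guarantee does not depend on how traders break ties.

### 4.4 Parameter Selection

With one shard per residue and equality in (1),

$$n=T+2^{J+1}-2,\qquad N=108\,JT+54\,T^2/2^J.$$

Taking $J=0$, or taking $T/\log_2T\le2^J<2T/\log_2T$, gives two designs.

**Corollary 5.** *For every $D$ without atoms and every integer $T\ge1$, Relay achieves speedup $T$ under lag with $T$ equal shards and $N=54T^2$. For $T\ge4$, it also does so with at most $T+4T/\log_2T$ shards and $N\le162\,T\log_2T$.*

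## 5 Analysis of Arbitrary Designs

We now show that Relay's liquidity requirements are necessary. For regular distributions, one displaced shard suffices (§5.1). With several displaced shards, a slightly weaker bound holds for every distribution (§5.2).

### 5.1 One Displaced Shard

**Theorem 6.** *Let $D$ be $\kappa$-regular. Every design with speedup $T>1$ under single lag satisfies, for all $1\le k\le n$,*

$$N_k\ge\max\left\{1,\ \frac{\kappa T}{10(k+16)}\right\}.$$

*Proof Sketch.* We track the smallest trade that obtains a fixed total discount relative to a fixed high unit price. When the external price rises from $1$ to $1+8r$, this size must cross a constant fraction of $(0,a]$.

We divide the rise into $O(N_k)$ steps, each of which moves the reserve of shard $k$, and of every smaller shard, by at most one trade. Increasing the size by $O(ka/\kappa T)$ gives a route that avoids the $k$ largest shards. Each of its pieces could remain available at the old price after the step, so it must attract few traders at the new price. Combining the pieces in random order shows that the new prices offer the same discount at a size only $O(a/\kappa T)$ larger. Hence $N_k\cdot k/(\kappa T)=\Omega(1)$. The proof is in Appendix C.

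### 5.2 Arbitrary Trade Distributions

Every $D$ has some $a\in(0,b]$ with $\mu=D([a/2,a])>0$.

**Theorem 7.** *For any $D$ and any such $\mu$, every design with speedup $T>1$ under lag satisfies, for all $1\le k\le n$,*

$$N_k\ge\frac{\mu T}{5(k+5+4\log_2N)}.$$

*Proof Sketch.* We use the same steps. Within a step, we repeatedly find a slightly larger trade that avoids half of the small shards still at the old price, and move that half to the new price. The proof is in Appendix D.

## 6 Optimal Speedup and Secondary Effects

### 6.1 Optimal Speedup

The bounds match for individual liquidity profiles as well as for total liquidity. The proofs for this section are in Appendix E.

**Corollary 8.** *Let $D$ be $\kappa$-regular, fix depths $N_1\ge\dots\ge N_n\ge54$, and let*

$$\Phi=\min\Big\{n,\ \min_{k}kN_k\Big\}.$$

*The best speedup over all fee functions, under either lag or single lag, lies between $\Phi/432$ and $170\Phi/\kappa$.*

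The condition $N_n\ge54$ is necessary up to a constant, since any shard of depth below $1$ rules out a speedup above $1$.

**Corollary 9.** *Fix $D$ and consider designs of total depth $N\ge54$.*

1. *If $D$ has no atoms, the best speedup under lag is $\Theta(N/\log N)$. If $D$ is $\kappa$-regular, the same holds under single lag. The constants depend only on $D$.*
2. *If $D$ is $\kappa$-regular, the best speedup with equal shards, under either lag or single lag, lies between $\lfloor\sqrt{N/54}\rfloor$ and $\sqrt{170N/\kappa}$.*

### 6.2 Secondary Effects

**Liquidity Providers.** A deposit at the reported price cannot break Relay, because tickets depend only on that price and (1) only bounds depths from below. Withdrawals can break it, and providers would prefer the small shards, which earn more per unit of liquidity. This tension is not specific to Relay.

**Corollary 10.** *Let $D$ be $\kappa$-regular with mean $\bar x$. Suppose a design has speedup $T>1$ under single lag, and its fees at settled shards are at least $r'py$ for some $r'>0$. Suppose also that in some fully settled state, under a routing with loads at most $1/T$, the largest shard earns at least the fraction $N_1/N$ of the expected fees. Then*

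$$T^2\le\frac{170\,rb}{\kappa r'\bar x}\,N .$$

So, with a fee floor proportional to the cap, a design far above the square-root bound must give its largest shard a below-average return. A deployment of Relay should therefore issue one share token for all shards and apply liquidity operations proportionally. These operations touch every shard, as do the equilibrium deposits into balanced SAMM shards.

**Miscalibration.** The authors of [1] ask how sensitive sharding is to changes in the trade-size distribution. In Relay, non-splitting holds for every size in $(0,b]$, and each load is at most the true probability of one window. If the true distribution on $(0,b]$ has a cumulative distribution function within $\theta$ of the assumed one, all loads are at most $1/T+2\theta$.

## 7 Conclusion

For independent constant-product shards with capped fees, quote-taking traders and regular trade sizes, one pending arbitrage changes the optimal architecture. Equal shards achieve only the square root of SAMM's idealized speedup. Harmonic shards lose a logarithmic factor, and no design in the model loses less.

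Our constants are large, so the results identify the scaling law rather than deployment parameters. They also leave open the best speedup when displacements are random rather than worst-case.

## Appendix A: Proof of Proposition 2

Write $\tau=y\sqrt p/R_i$. SAMM's fee is $py\max\{r_{\min},r+\beta\tau\}$, with $r_{\min}\ge0$. Its parameter conditions are

$$\beta<-1,\qquad c\le\min\left\{1-(-\beta)^{-1/3},\ \frac{r-r_{\min}}{-\beta}\right\},\qquad b\le \frac{cR_i}{\sqrt P}.$$

They imply $c<r$, so $N_i\ge1$ and $n\le N$. They hold for all $P\in[1,2]$ if $c=r/2$, $\beta=-(1-c)^{-3}$, $r_{\min}=r/5$ and $N_i\ge3$.

For $p\le P$ and $0<y\le b$ we have $\tau\le c$, so the fee is $py(r+\beta\tau)$ and $-\beta\tau\le r$. Its derivative in $p$ is $y(r+\frac32\beta\tau)\ge-ry/2$. The derivative of $\mathit{net}_i$ is at least $y$. Hence the common cost function is strictly increasing in $p$ on $(0,P]$.

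The sale lowers one shard's reported price. A route that avoids this shard becomes strictly cheaper if one of its positive pieces is moved there. ∎

## Appendix B: Analysis of Relay

### B.1 Proof of Lemma 3

Write $z=z(P)$, and let shard $i$ be in layer $j$. In a lagged state,

$$\left|\sqrt{P/p_i}-1\right|\le\sqrt2\,b/R_i=\sqrt2\,r/N_i<0.002,$$

since $N_i\ge54$. Therefore $|\ln(p_i/P)|\le3r/N_i$, and by (1),

$$|z(p_i)-z|\le27T/N_i\le2^{j-1}.$$

So the shard's threshold $z(p_i)+2^{j-1}$ lies in $[z,z+2^j]$. In particular, no ticket below $t_0=\lceil z\rceil$ is posted.

Let $t$ be an integer in $[z+2^j,z+M_j)$. Then $t$ is at least every threshold in layer $j$, and $t-M_j$ is below every such threshold. The layer-$j$ shards with the residue of $t$ therefore post $t$. These intervals cover $[z+1,z+T)$, so $t_0+1,\dots,t_0+T-1$ are all posted.

Finally, consider a layer-$J$ shard with the residue of $t_0$. Its threshold lies in $[z,z+T]$, so it posts $t_0$ or $t_0+T$. If some shard posts $t_0$, the lemma holds with $t^*=t_0$. Otherwise $t_0+T$ is posted, and it holds with $t^*=t_0+1$. ∎

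### B.2 Proof of Theorem 4

**Fee bounds.** At any price $p$, the posted ticket lies in $(z(p),z(p)+3T/2)$. Its level therefore satisfies $\ln p-\varepsilon<\varepsilon L<\ln p+3\varepsilon/2$. This gives

$$e^{2\varepsilon}py\le g_i(p,y)\le e^{8\varepsilon}py=(1+r)py.$$

Since $\mathit{net}_i(p,y)\ge py$, the fee is at most $rpy$. It is lower semicontinuous because the windows are closed.

In a lagged state, shard $i$ holds at least $R_i/\sqrt2-b\ge38b/r\ge4b/\varepsilon$ of token A. Hence

$$\mathit{net}_i(p_i,y)\le \frac{p_iy}{1-\varepsilon/4}\le(1+\varepsilon)p_iy.$$

It follows that $G_i=g_i$, and that the fee is at least $(e^{2\varepsilon}-1-\varepsilon)p_iy\ge rp_iy/9$.

**The best level.** Write $t^*=L^*T+w^*$. Define $\lambda^*(y)=L^*$ for $y\ge q_{w^*}$ and $\lambda^*(y)=L^*+1$ otherwise.

Every posted level is at least $L^*$, and a posted ticket of level $L^*$ has window index at least $w^*$. Outside its window, a shard has $\lambda_i\ge L^*+2$. Thus $\lambda_i(y)\ge\lambda^*(y)$ for every $i$, with equality only if $y$ is in the window of shard $i$.

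By Lemma 3, each window $w\ge w^*$ is posted at level $L^*$, and each window $w<w^*$ at level $L^*+1$. So for every $y$, some shard attains equality.

**Routes and loads.** The best unit price is $\pi(y)=e^{\varepsilon(\lambda^*(y)+4-y/b)}$, which is strictly decreasing. A route for $x$ with at least two positive pieces costs at least

$$\sum_iy_i\pi(y_i)>x\pi(x),$$

while some single shard charges $x\pi(x)$. Every cheapest route therefore uses one shard, whose window contains $x$. Each window has probability $1/T$. ∎

## Appendix C: Proof of Theorem 6

### C.1 Scaffolding

In this subsection $D$ is arbitrary, $a\in(0,b]$, and the design has speedup $T>1$ under single lag. In particular, $n\ge2$.

**Lemma 11.** *Every shard has $N_i\ge1$. Hence $n\le N$.*

*Proof.* Suppose $N_i<1$, so that $u=1+b/R_i>1+r$. At $P=1$, sell $b$ to shard $i$ and leave the others settled. Then $p_i=u^{-2}$, and for $0<x\le b$,

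$$G_i(p_i,x)\le\frac{x}{u(u-x/R_i)}+\frac{rx}{u^2}\le\frac{(1+r)x}{u}<x.$$

Every route that avoids shard $i$ costs at least $x$. So shard $i$ has load $1$, a contradiction. ∎

Set $p^*=1+8r\le1.4$ and $Q=(1+3r)p^*$. For $p\in[1,p^*]$ and $y\le b$, Lemma 11 gives $y\sqrt p/R_i\le1.2r$. Since $1/(1-1.2r)\le1+2r$,

$$py\le G_i(p,y)\le(1+3r)py\le Qy.\tag{2}$$

The *discount* of a piece is $d_i(p,y)=Qy-G_i(p,y)\ge0$. The discount of a route is the sum over its pieces. Among routes of a given size, the cheapest are those with the largest discount.

For a state $\sigma$ with all prices in $[1,p^*]$ and for $x\in[0,b]$, let $F_\sigma(x)$ be the largest discount of a route that avoids shard 1 and has size *at most* $x$. This function is nonnegative and nondecreasing. We write $F_p$ when all prices equal $p$.

Any such route can be completed to size $x$ by a piece in shard 1, whose discount is nonnegative. Therefore

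$$\text{every cheapest route for $x$ in $\sigma$ has discount at least }F_\sigma(x).\tag{3}$$

Let $\Delta=4r(1+3r)a$. By (2), buying $a/2$ from shard 2 at price $1$ has discount at least $(Q-1-3r)a/2=\Delta$. Again by (2), and since $r<1/12$,

$$F_{p^*}(a)\le(Q-p^*)a=3r(1+8r)a<\Delta\le F_1(a/2).\tag{4}$$

Fix $k\le n$ and let $K=\lceil4N_k\rceil\le5N_k$. Divide $[1,p^*]$ into $K$ *steps* of equal length in the coordinate $p^{-1/2}$. Since $1-(1+8r)^{-1/2}\le4r$, each step $p\to p'$ satisfies

$$R_i/\sqrt p-R_i/\sqrt{p'}\le4rR_k/K\le b\qquad\text{for all }i\ge k.\tag{5}$$

### C.2 One Stale Piece

From now on $D$ is $\kappa$-regular, $a$ is as in that definition, and $\delta=a/(\kappa T)$.

**Lemma 12.** *Fix a singly lagged state and a set $H$ of shards. Outside a set of Lebesgue measure at most $|H|\delta$, every $x\in(0,a]$ has a cheapest route that avoids $H$.*

*Proof.* Take a routing with loads at most $1/T$. The sizes whose route uses $H$ with probability one have $D$-measure at most $|H|/T$. By regularity, those in $(0,a]$ have Lebesgue measure at most $|H|\delta$. ∎

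**Lemma 13.** *Let $p\to p'$ be a step, $i>k$, and $y\in(0,a]$. For all $w\in[0,a-y]$ outside a set of measure at most $3\delta$,*

$$F_{p'}(w+y)\ge F_{p'}(w)+d_i(p,y).$$

*Proof.* Let $\sigma$ have all prices equal to $p'$. Let $\sigma'$ differ from it only in that shard $i$ has price $p$. By (5), both are singly lagged for $P=p'$. By Lemma 12, outside a set of $w$ of measure at most $\delta+2\delta$, both of the following hold:

- In $\sigma$, size $w$ has a cheapest route that avoids shard $i$.
- In $\sigma'$, size $w+y$ has a cheapest route that avoids shards $1$ and $i$.

Add to the first route a piece $y$ in shard $i$. By (3), this gives a route for $w+y$ in $\sigma'$ with discount at least $F_{p'}(w)+d_i(p,y)$. The second route is cheapest, so its discount is at least as large. It avoids shards $1$ and $i$, so its discount is at most $F_{p'}(w+y)$. ∎

### C.3 Combining Pieces

Applying Lemma 13 to each piece in turn would lose an amount proportional to the number of pieces. The next lemma has no such dependence.

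**Lemma 14.** *Let $F:[0,a]\to[0,\infty)$ be nondecreasing, and let $\eta>0$. Let finitely many pairs $y_i>0$, $d_i\ge0$ satisfy $\sum_iy_i+5\eta\le a$. Suppose that for each $i$,*

$$F(w+y_i)\ge F(w)+d_i$$

*for all $w\in[0,a-y_i]$ outside a set $E_i$ of measure at most $\eta$. Then $F(\sum_iy_i+5\eta)\ge\sum_id_i$.*

*Proof.* Call a pair *short* if $y_i<2\eta$ and *long* otherwise. Let $v=3\eta+\sum_{\rm short}y_i$. We first show that

$$F(v)\ge\sum_{\rm short}d_i.\tag{6}$$

This is trivial if no pair is short. Otherwise let $(y,d)$ be the short pair with the largest ratio $d/y$. Increments of $F$ are nonnegative even on the exceptional set, so

$$yF(v)\ge\int_{v-y}^vF-\int_0^yF=\int_0^{v-y}\big(F(w+y)-F(w)\big)\,dw\ge d\,(v-y-\eta)\ge d\sum_{\rm short}y_i.$$

Dividing by $y$ gives (6). If no pair is long, the lemma follows by monotonicity.

Suppose there are $m\ge1$ long pairs. Order them uniformly at random, and independently choose $U$ uniformly from $[0,2\eta)$. For each long pair $i$, let

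$$w_i=v+U+\sum_{j\text{ long, before }i}y_j.$$

Then $w_i+y_i\le a$.

Fix $i$ and condition on the relative order of the other long pairs. The sum above is then uniform over $m$ values that are at least $2\eta$ apart. So $w_i$ is uniform on a union of $m$ disjoint intervals of length $2\eta$, and

$$\Pr[w_i\in E_i]\le\frac1{2m}.$$

By a union bound, some outcome has $w_i\notin E_i$ for every long pair. Summing the corresponding inequalities in that order gives

$$F\Big(v+U+\sum_{\rm long}y_i\Big)\ge F(v+U)+\sum_{\rm long}d_i.$$

The lemma follows from (6) and monotonicity. ∎

### C.4 Raising the Price

**Lemma 15.** *Let $p\to p'$ be a step, and let $x\ge0$ satisfy $x+(k+16)\delta\le a$. Then $F_{p'}(x+(k+16)\delta)\ge F_p(x)$.*

*Proof.* Consider the state with all prices equal to $p$. By Lemma 12, some $x'\in(x,x+(k+1)\delta]$ has a cheapest route $(y_i)$ that avoids shards $1,\dots,k$. By (3),

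$$\sum_id_i(p,y_i)\ge F_p(x')\ge F_p(x).$$

By Lemma 13, the positive pieces of this route satisfy the hypothesis of Lemma 14 with $F=F_{p'}$ and $\eta=3\delta$. Hence $F_{p'}(x'+15\delta)\ge F_p(x)$, and the claim follows by monotonicity. ∎

Suppose $K(k+16)\delta\le a/2$. Starting from $x=a/2$ and applying Lemma 15 to all $K$ steps gives $F_{p^*}(a)\ge F_1(a/2)$, contradicting (4). Therefore

$$5N_k(k+16)\frac{a}{\kappa T}>\frac a2.$$

Together with Lemma 11, this proves Theorem 6. ∎

## Appendix D: Proof of Theorem 7

We use §C.1, with the value of $a$ that defines $\mu$. Write a random size as $\psi(U)$, where $\psi$ is the quantile function of $D$ and $U$ is uniform on $(0,1]$. Let $s_0=D((0,a/2))$. Then $\psi(s)\ge a/2$ for $s>s_0$, and $\psi(s)\le a$ for $s\le s_0+\mu$.

Call a state $\sigma$ with prices in $[1,p^*]$ *$s$-good* if $F_\sigma(\psi(s'))\ge\Delta$ for all $s'\in(s,1]$. This condition is vacuous for $s\ge1$. By (4), the state with all prices $1$ is $s_0$-good. The state with all prices $p^*$ is $s$-good only if $s\ge s_0+\mu$.

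**One round.** Let $\sigma$ be lagged and $s$-good, and let $m>0$ satisfy $s+m/T<1$. Take a routing with loads at most $1/T$ and condition on $U\in(s,s+m/T]$. Each shard is now used with probability at most $1/m$. By (3), every resulting route has discount at least $\Delta$.

If one of these routes avoids shard 1, we may change the prices of any shards it avoids, within $[1,p^*]$. The route keeps its discount, so the new state is $(s+m/T)$-good. If instead $s+m/T\ge1$, this conclusion holds vacuously after any change.

**One step.** Start with all prices equal to the external price $p$, and consider the step $p\to p'$. Let $S$ be the set of shards $i>k$ still at price $p$. While $S$ is nonempty, perform a round with $m=4$.

The route uses shard 1 with probability at most $1/4$. By Markov's inequality, it uses more than half of $S$ with probability at most $1/2$. So some route does neither. Move the shards of $S$ that it avoids to price $p'$. By (5), the state remains lagged. After at most $1+\log_2n$ rounds, $S$ is empty.

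Now perform a round with $m=k+1$. Some route avoids shards $1,\dots,k$, so we move these to $p'$ as well. All prices now equal $p'$. Since $n\le N$, the step has increased $s$ by at most $(k+5+4\log_2N)/T$.

After $K\le5N_k$ steps all prices equal $p^*$, so $s$ must have increased by at least $\mu$. Hence $5N_k(k+5+4\log_2N)\ge\mu T$. ∎

## Appendix E: Proofs for Section 6

**Proof of Corollary 8.** The upper bound is trivial for $T\le1$. For $T>1$, it follows from $T\le n$ and Theorem 6, since $k+16\le17k$ and $\kappa\le1$.

For the lower bound, speedup $1$ suffices if $\Phi<432$. Otherwise choose $T=2^J$ with $\Phi/432<T\le\Phi/216$. For each $j<J$, assign to layer $j$ the $2^{j+1}$ shards of ranks $2^{j+1}-1,\dots,2^{j+2}-2$. Each has depth at least $\Phi/2^{j+2}\ge54T/2^j$. The remaining $n-2T+2\ge T$ shards have depth at least $54$ and form layer $J$. So (1) holds and Theorem 4 applies. ∎

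**Proof of Corollary 9.** The constructions follow from Corollary 5, since scaling up all depths preserves (1). For the upper bounds we may assume $T>1$.

For $\kappa$-regular $D$, summing Theorem 6 over $k\le n$ and using $n\ge T$ gives

$$N\ge\frac{\kappa T}{10}\ln\left(1+\frac T{17}\right).$$

For arbitrary $D$, summing Theorem 7 gives

$$N\ge\frac{\mu T}{5}\ln\left(1+\frac{T}{6+4\log_2N}\right).$$

In either case, $T\le\sqrt N$ or the logarithm is $\Omega(\log N)$. Both alternatives give $T=O(N/\log N)$.

With equal shards, $N_1=N/n\le N/T$. Theorem 6 gives $T\le170N_1/\kappa$, and so $T^2\le170N/\kappa$. ∎

**Proof of Corollary 10.** At the settled price $P$, shard 1 earns at most $rPb/T$ per trade in expectation. All shards together earn at least $r'P\bar x$. Hence $N_1/N\le rb/(r'\bar xT)$. Substituting into $T\le170N_1/\kappa$ proves the claim. ∎
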